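# A Short Proof of Truthful Elicitation from Hybrid Crowds

Claude

*Autonomous unpublished manuscript*

## Abstract

A weather service polls a crowd in which some people hold a numerical reading and others only a verdict such as "rain" or "sun". Can it let each person choose the format of her answer and still reward honesty? Han, Ruan, Kong, Liu, Mohsin and Xia (2021) showed that it can: with suitable linear transformations, their composite elicitation mechanism is strictly posterior truthful. Their proof takes nine lemmas and treats five kinds of deviation separately.

We give a one-page proof that uses no derivatives and treats all deviations at once. Interpolation at two points makes the expected payment of a report depend only on the posterior it announces, whatever its format. The cost of any lie is then a single KL-divergence. The proof yields the original coefficients, allows all strictly proper scoring rules, and does not need the experts' signals to be richer than the non-experts'.

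## 1 Introduction

Peer prediction rewards information that cannot be checked by scoring one agent's report against another's. In the classical setting, all agents answer the same kind of question. Han et al. [2021] introduced *hybrid crowds*, in which different groups observe different kinds of signals and the designer does not know who belongs to which group.

**Example 1 (Two formats for one forecast).** Let $Y\in\{0,1\}$ indicate whether tomorrow is sunny. An *expert* reads a real number from an instrument. A *non-expert* looks at the sky and concludes "rain" or "sun". Either may submit a number or a word, and is then scored against someone who used the same format. So an agent can lie about the kind of signal she holds as well as about its value.

The *composite elicitation mechanism* (CEM) of Han et al. runs one peer prediction mechanism per format and applies a linear transformation to the payment of each discrete report. Their main theorem says that the transformations can be chosen so that no lie is profitable, and every lie that changes the posterior on $Y$ is strictly costly. This paper addresses the following question.

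**Why do two coefficients per report suffice to deter every deviation?**

The original proof checks the deviations by kind. An expert may imitate an expert or a non-expert. A non-expert may imitate an expert, her own group, or another group. The scaling coefficients are ratios of derivatives, and a computation with the Hessian of the scoring rule's convex function shows that the denominators are nonzero. We show that neither the division into kinds nor the calculus is needed.

### 1.1 Our Contributions

**The conceptual contribution** is to replace the incentive inequalities between groups by one identity. The expected payment of a fixed report is an affine function of the agent's belief about $Y$. Two coefficients suffice to turn a nonconstant affine function into any other. Hence every discrete report can be made worth exactly as much as an expert's report with the same posterior, to every agent.

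**The technical contribution** is a complete short proof of Theorem 1 of Han et al. (Section 4 and Appendix A). It uses only Bayes' rule, the definition of strict properness, and the non-negativity of KL-divergence. The Hessian computation is replaced by the one-line inequality (6). The proof also removes the smoothness condition on the scoring rules, and the requirement that some expert signal match each non-expert posterior. For completeness, Section 5 treats their second mechanism in the same notation.

### 1.2 Related Work and Discussions

**Hybrid crowds.** The model, both mechanisms and both theorems are due to Han et al. [2021]. Their Appendix E is the only earlier proof of the CEM theorem that we know. It has two precursors of our argument. Their Figure 2 draws the transformed payment as a tangent to the experts' truthful payment curve. Case 3 in the proof of their Lemma 9 obtains our identity (8) for beliefs arising within one non-expert group. What is new here is to impose the identity for all beliefs at the outset, to solve it using (6), and to deduce the whole theorem from it. We use none of their lemmas.

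**Information elicitation without verification.** Miller et al. [2005] introduced peer prediction through proper scoring rules. The two components of CEM are the common ground mechanism and the shifted peer prediction mechanism of Kong and Schoenebeck [2018, 2019]. The likelihood-ratio form (4) of the common ground payment is known and is also used by Han et al. Frongillo et al. [2025] study a different mismatch of formats, in which signals are finer than the available reports.

**Affine payments and surrogate scores.** Viewing a report as an affine function of the belief is classical [Savage, 1971; Gneiting and Raftery, 2007], and is developed in general by Frongillo and Kash [2021]. Solving linear equations to give peer-dependent payments prescribed expectations goes back at least to Crémer and McLean [1988]. Closest in spirit are the surrogate scoring rules of Liu et al. [2020], which reproduce a target score in expectation from a noisy reference. Those constructions design the payment function freely, whereas CEM may only rescale and shift a given one.

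## 2 Preliminaries

Write $[n]=\{1,\dots,n\}$. Logarithms are natural, and densities that agree almost everywhere are identified. For strictly positive densities or mass functions $f$ and $g$, let

$$D_{KL}(f\|g)=\mathbb E_{x\sim f}\log\frac{f(x)}{g(x)}.$$

*Gibbs' inequality* states that $D_{KL}(f\|g)\ge0$, with equality only if $f=g$. It follows by applying $\log u\le u-1$, which is strict for $u\ne1$, to $u=g(x)/f(x)$.

A *scoring rule* pays $PS(x,g)$ for the prediction $g$ when the outcome is $x$. It is *strictly proper* if

$$\mathbb E_{x\sim f}\,PS(x,f)>\mathbb E_{x\sim f}\,PS(x,g)\qquad\text{whenever } f\ne g.$$

Scores of strictly positive predictions are finite. On a finite set, the *log scoring rule* $PS(x,g)=\log g(x)$ is strictly proper by Gibbs' inequality.

## 3 The Model

We recall the model of Han et al. [2021].

**Ground Truth and Hybrid Crowd.** The ground truth $Y\in\{0,1\}$ has prior $P=\Pr[Y=1]\in(0,1)$. Group $0$ consists of experts, and groups $1,\dots,n$ of non-experts. Each group has at least two members. Membership is otherwise arbitrary and is hidden from the designer.

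**Private Signals and Reports.** The groups have disjoint signal spaces. The space $\Theta^0$ is a real interval, and $\Theta^l=\{\theta^l_1,\dots,\theta^l_{m^l}\}$ is finite for $l\in[n]$. Given $Y=y$, a signal in group $l$ has density or mass function $f^l_y$. These functions and $P$ are common knowledge. Any agent may report any element of $\Theta=\bigcup_l\Theta^l$.

**Posterior Distributions.** For $t\in[0,1]$, put

$$f^l_t=(1-t)f^l_0+t f^l_1 .$$

Thus $f^l_P$ is the prior distribution of a signal in group $l$. Every $s\in\Theta^l$ is a possible signal, meaning $f^l_P(s)>0$, and its posterior is

$$p(s)=\Pr[Y=1\mid s]=P f^l_1(s)/f^l_P(s).$$

**Assumption 1.** The agents' signals are independent given $Y$.

**Assumption 2.** For any two agents, distinct signals in the first agent's signal space induce distinct conditional distributions of the second agent's signal.

**Assumption 3.** (1) The densities $f^0_0$ and $f^0_1$ are positive on $\Theta^0$. (2) Each non-expert signal has the same posterior as some expert signal.

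Part (1) puts the experts' posteriors in $(0,1)$, and part (2) extends this to the non-experts. We use Assumption 3 only through this consequence:

$$0<p(s)<1\qquad\text{for all } s\in\Theta. \tag{$*$}$$

**Definition 1 (Strict posterior truthfulness).** A mechanism is *strictly posterior truthful* if the following holds for each agent and each signal $s^*$ she may receive. When all others report truthfully, reporting $s^*$ maximizes her expected payment, and every report $s$ with $p(s)\ne p(s^*)$ gives strictly less.

## 4 Composite Elicitation Mechanisms (CEM)

Fix strictly proper scoring rules $PS^l$ on $\Theta^l$ for $l\in[n]$. For a report $s$ and a peer's report $x$, the extended common ground payment and the shifted peer prediction payment are

$$R_{\rm ECGM}(s,x)=\log\left(\frac{p(s)p(x)}{P}+\frac{(1-p(s))(1-p(x))}{1-P}\right),\qquad s,x\in\Theta^0, \tag{1}$$

$$R^l_{\rm SPPM}(s,x)=PS^l\big(x,f^l_{p(s)}\big)-PS^l\big(x,f^l_P\big),\qquad s,x\in\Theta^l. \tag{2}$$

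By Assumption 1, $f^l_{p(s)}$ is the distribution of the peer's signal given the signal $s$.

**Definition 2 (CEM).** Let real coefficients $(A^l_k,B^l_k)_{l\in[n],k\in[m^l]}$ be given. For each agent, draw a peer uniformly from the other agents who report in the same space, and let $x$ be the peer's report.

- A report $s\in\Theta^0$ is paid $R_{\rm ECGM}(s,x)$.
- A report $\theta^l_k$ is paid $A^l_k\,R^l_{\rm SPPM}(\theta^l_k,x)+B^l_k$.

**Theorem 1 (Strict posterior truthfulness of CEM).** *Suppose that Assumptions 1–3 hold, or just Assumptions 1 and 2 and $(*)$. Then there are coefficients for which CEM is strictly posterior truthful. More precisely, when all others are truthful, an agent with signal $s^*$ who reports $s\in\Theta$ instead loses exactly*

$$D_{KL}\big(f^0_{p(s^*)}\,\big\|\,f^0_{p(s)}\big) \tag{3}$$

*in expectation. This loss vanishes if and only if $p(s)=p(s^*)$. In particular, it is positive for every misreport within her own signal space.*

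Han et al. state their theorem for the log scoring rule and extend it to rules satisfying a Hessian condition. Appendix B checks that Theorem 1 covers all those rules, and that our coefficients (7) equal theirs. For the log scoring rule, with $q=p(\theta^l_k)\neq P$, the scaling coefficient is a ratio of symmetrized divergences:

$$A^l_k=\frac{D_{KL}(f^0_q\|f^0_P)+D_{KL}(f^0_P\|f^0_q)}{D_{KL}(f^l_q\|f^l_P)+D_{KL}(f^l_P\|f^l_q)} .$$

**Proof Sketch.** Take a discrete report with posterior $q\ne P$, and plot its expected SPPM payment against the agent's belief. The graph is a line. By strict properness it is positive at $q$ and negative at $P$, so it is not horizontal. We can therefore rescale and shift it onto the line that ECGM offers for announcing $q$. If $q=P$, both lines are already zero. Every agent now faces the expected payments of ECGM, whichever format she picks, and Gibbs' inequality applies. Appendix A gives the complete proof.

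**Example 2.** Let $P=1/2$ and $\Theta^0=[0,1]$, with $f^0_0(x)=3/2-x$ and $f^0_1(x)=1/2+x$. Let non-experts observe a bit that equals $Y$ with probability $0.9$. Expert posteriors lie in $[1/4,3/4]$, while non-expert posteriors are $0.1$ and $0.9$. So Assumption 3 fails, but Theorem 1 still applies.

## 5 Mutual-Information-Based Mechanism

The second mechanism of Han et al., MIBM, draws a uniform peer from each report space $\Theta^i$, $0\le i\le n$. Let $x_i$ be that peer's report, and let $c=(c_0,\dots,c_n)$ count the reports in each space. A report $s\in\Theta^l$ is paid

$$\sum_{i=0}^n\alpha^l_i(c)\Big(PS^i\big(x_i,f^i_{p(s)}\big)-PS^i\big(x_i,f^i_P\big)\Big).$$

The weights $\alpha^l_i(c)$ are non-negative, and terms of weight zero are omitted. The rules $PS^i$ are strictly proper. As usual, the expected score differences are taken to be finite, except that a wrong prediction may yield $-\infty$. Let $e_l$ be the $l$-th unit vector.

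**Theorem 2 (Strict posterior truthfulness of MIBM).** *Suppose that Assumptions 1 and 2 hold and each group has at least three members. Suppose that $\alpha^l_i(c)=\alpha^h_i(c-e_l+e_h)$ for all $i$, all $l<h$, and all $c$ with entries at least $2$. Then truthful reporting is a Bayesian Nash equilibrium of MIBM. If each agent has a positive weight under truthful reporting, then MIBM is strictly posterior truthful.*

The positivity condition is implicit in the original statement. It is necessary, since zero weights pay nothing.

**Proof Sketch.** The condition on the weights says that no agent can change her own weights. Each remaining term is maximized by announcing the true posterior. This is the argument of Han et al., and Appendix C only writes it for all groups at once.

## 6 Conclusions and Future Work

CEM is truthful because its coefficients make the format of a report irrelevant to its expected payment. The argument uses the binary ground truth in an essential way: an affine function on a segment is determined by two values. With three or more states, two coefficients cannot in general match two affine functions. It would be interesting to characterize the crowds for which a composite mechanism still exists in that setting.

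## A Proof of the Main Theorem for CEM

**Expected payments.** Fix an agent from any group, with signal $s^*$ and posterior $t=p(s^*)$. Let all others be truthful. If she reports in $\Theta^l$, her peer is a member of group $l$ other than herself. By Assumption 1, the peer's report has conditional distribution $f^l_t$.

Assumption 2 therefore shows that $p$ is injective on each signal space. Applied to an expert and a peer in group $l$, it also gives $f^l_0\ne f^l_1$. Hence $f^l_t\ne f^l_q$ whenever $t\ne q$.

For $x\in\Theta^0$, Bayes' rule gives $p(x)/P=f^0_1(x)/f^0_P(x)$ and $(1-p(x))/(1-P)=f^0_0(x)/f^0_P(x)$. So for every $q\in(0,1)$,

$$\log\left(\frac{q\,p(x)}{P}+\frac{(1-q)(1-p(x))}{1-P}\right)=\log\frac{f^0_q(x)}{f^0_P(x)}. \tag{4}$$

This is bounded in $x$, because the argument of the logarithm lies between $q/P$ and $(1-q)/(1-P)$. For all $t,q\in(0,1)$ and $l\in[n]$, we may thus define the finite quantities

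$$U^0(t,q)=\mathbb E_{x\sim f^0_t}\log\frac{f^0_q(x)}{f^0_P(x)},\qquad U^l(t,q)=\mathbb E_{x\sim f^l_t}\big[PS^l(x,f^l_q)-PS^l(x,f^l_P)\big]. \tag{5}$$

By $(*)$, this range includes all posteriors. For $0\le l\le n$, a report $s\in\Theta^l$ has expected payment $U^l(t,p(s))$ before any transformation. Each $U^l(t,q)$ is affine in $t$, and $U^l(t,P)=0$.

**The coefficients.** Fix $\theta^l_k$ and let $q=p(\theta^l_k)$. If $q=P$, set $A^l_k=B^l_k=0$. Otherwise, strict properness applied twice gives

$$U^l(q,q)>U^l(q,P)=0=U^l(P,P)>U^l(P,q), \tag{6}$$

so we may set

$$A^l_k=\frac{U^0(q,q)-U^0(P,q)}{U^l(q,q)-U^l(P,q)},\qquad B^l_k=U^0(q,q)-A^l_k\,U^l(q,q). \tag{7}$$

With these choices,

$$A^l_k\,U^l(t,q)+B^l_k=U^0(t,q)\qquad\text{for all } t\in(0,1). \tag{8}$$

Indeed, if $q=P$, both sides vanish. If $q\ne P$, both sides are affine in $t$, and by (7) they agree at $t=q$ and at $t=P$.

**Truthfulness.** By (8), the agent's expected CEM payment for *any* report $s\in\Theta$ is $U^0(t,p(s))$. Her loss relative to the truthful report is therefore

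$$U^0(t,t)-U^0(t,p(s))=\mathbb E_{x\sim f^0_t}\log\frac{f^0_t(x)}{f^0_{p(s)}(x)}=D_{KL}\big(f^0_t\,\big\|\,f^0_{p(s)}\big).$$

By Gibbs' inequality this is non-negative, and it is zero exactly when $p(s)=t$. Within her own signal space, injectivity of $p$ then forces $s=s^*$. ∎

## B The Original Scoring Rules and Coefficients

This appendix compares Theorem 1 with the original statement. It is not used in the proof.

**Scoring rules.** Assumption 4 of Han et al. concerns a proper rule and its convex function $G(f)=\mathbb E_{x\sim f}PS(x,f)$. It requires a diagonal Hessian with nonzero diagonal entries. Convexity is understood in the same coordinates, so these entries are positive, as in the proof of their Lemma 4. Thus $G$ is strictly convex.

By properness, the affine function $f\mapsto\mathbb E_{x\sim f}PS(x,g)$ lies below $G$ and touches it at $g$. Strict convexity excludes a second point of contact. So every rule they allow is strictly proper.

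**Coefficients.** Han et al. also take $A^l_k=B^l_k=0$ when $q=P$. Otherwise they use the same formula for $B^l_k$, and define $A^l_k$ as the derivative of $t\mapsto U^0(t,t)$ at $q$, divided by the slope of $U^l(\cdot,q)$. Our $A^l_k$ is the slope of $U^0(\cdot,q)$ divided by the slope of $U^l(\cdot,q)$.

To see that the numerators agree, note that

$$0\le U^0(t,t)-U^0(t,q)\le(t-q)^2\int_{\Theta^0}\frac{(f^0_1-f^0_0)^2}{f^0_q}\le(t-q)^2\Big(\frac1q+\frac1{1-q}\Big).$$

The middle inequality is $\log u\le u-1$ with $u=f^0_t/f^0_q$. The last uses $(f^0_1-f^0_0)^2\le(f^0_1)^2+(f^0_0)^2$, together with $f^0_q\ge qf^0_1$ and $f^0_q\ge(1-q)f^0_0$. Hence $t\mapsto U^0(t,t)$ is differentiable at $q$, and its derivative there is the slope of $U^0(\cdot,q)$. The two mechanisms are identical.

## C Proof of the Main Theorem for MIBM

Fix an agent with posterior $t$, and let all others be truthful. Let $d$ count the other agents in each group, so every entry of $d$ is at least $2$. If she reports in $\Theta^l$, her weights are $\alpha^l_i(d+e_l)$. The hypothesis with $c=d+e_l$ gives $\alpha^l_i(d+e_l)=\alpha^h_i(d+e_h)$ for $l<h$. So her weights are numbers $w_i\ge0$ that do not depend on her report.

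By Assumption 1, her expected payment for a report $s$ is

$$\sum_{i:\,w_i>0}w_i\;\mathbb E_{x\sim f^i_t}\big[PS^i(x,f^i_{p(s)})-PS^i(x,f^i_P)\big].$$

As in Appendix A, Assumption 2 gives $f^i_q\ne f^i_t$ for $q\ne t$. By strict properness, each term is maximized exactly when $p(s)=t$. So the truthful report is optimal. If the sum is nonempty, every report with a different posterior is strictly worse. ∎
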